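# ON THE EXACT CONSISTENCY THRESHOLD OF A RECURSIVE ESTIMATOR OF TRIGONOMETRIC FOURIER COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation estimator, with gains $1/n$, of the first $N$ trigonometric Fourier coefficients of a regression function $f\in L^2(0,2\pi)$ is examined for a uniform random design and independent identically distributed errors with zero mean and finite positive variance. A constant $\kappa\in(1/12,1/10)$ is found such that, for odd $N=N(n)\to\infty$, the error tends to zero almost surely if $\limsup\kappa\ln^2N/\ln n<1$, and to infinity in probability if $\liminf\kappa\ln^2N/\ln n>1$. The constant is expressed through the norms of an explicit family of integral operators. It is derived from the exact logarithmic asymptotics of the error after $N^\tau$ steps, $0<\tau\le1$.

*2020 Mathematics Subject Classification:* 62L20, 62G08, 60B20.

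*Key words and phrases:* Fourier coefficients, stochastic approximation, strong consistency, Dirichlet kernel, products of random matrices.

## 1. Introduction

Consider observations $y_i=f(x_i)+\eta_i$, $i=1,2,\ldots$, of a function $f\in L^2(0,2\pi)$. Throughout, the points $x_i$ are independent and uniformly distributed on the circle $[0,2\pi)$. The errors $\eta_i$ are independent of the points and of each other, and have a common distribution with mean zero and variance $0<\sigma^2<\infty$. For $N=2m+1$ put
$$e^N(x)=(1,\sqrt2\sin x,\sqrt2\cos x,\ldots,\sqrt2\sin mx,\sqrt2\cos mx)^T,$$
and let $c^N$ be the corresponding vector of Fourier coefficients of $f$. Popiński [8] studied the estimator
$$\hat c(n,N)=\hat c(n-1,N)+\frac1n\big(y_n-\langle\hat c(n-1,N),e^N(x_n)\rangle\big)e^N(x_n),\qquad \hat c(0,N)=0.\tag{1.1}$$
He proved that it is unbiased, and that it is mean-square consistent if $\limsup N(n)/(\ln n)^{1/3}<(12/\pi^2)^{1/3}$. As in [8], $N$ may depend on the sample size but is fixed during a run of (1.1). We determine how fast $N$ may grow before the error $\Delta_n=\hat c(n,N)-c^N$ ceases to be small.

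For $a,h\ge0$ let $\lambda(a,h)$ be the norm of the operator
$$(\mathcal H_{a,h}\psi)(z)=\int_0^\infty \mathbf 1\{z+z'\le a,\ |z-z'|\le h\}\,\psi(z')\,dz'$$
in $L^2(0,\infty)$. It is continuous in $(a,h)$. Put
$$\lambda(\tau)=\lambda(\tau,1-\tau),\qquad \kappa(\tau)=\frac4{\pi^2}\int_0^\tau\lambda(t)\,dt,\qquad\kappa=\kappa(1).$$
We shall see that $\kappa(\tau)=4\tau^2/\pi^3$ for $\tau\le1/2$, and that $1/12<\kappa<1/10$.

**Theorem 1.1.** *If $N\to\infty$ through odd values and $\ln n/\ln N\to\tau\in(0,1]$, then*
$$\frac{\ln\|\Delta_n\|}{\ln^2N}\to\kappa(\tau)\quad\text{in probability}.$$

**Theorem 1.2.** *Let $N=N(n)\to\infty$ be odd.*

(a) *If $\limsup\ln^2N/\ln n<1/\kappa$, then $\|\Delta_n\|\to0$ almost surely.*

(b) *If $\liminf\ln^2N/\ln n>1/\kappa$, then $\|\Delta_n\|\to\infty$ in probability.*

Large initial gains are known to produce an exponentially large transient term. Upper bounds for it are given in [2] and a worst-case lower bound in [11]. The estimates in [2], [8] and the general inequalities for matrix products in [4] control moments of order at least two. For (1.1) such moments diverge once $N$ exceeds a multiple of $\ln^2n$ (Section 6). That the typical and mean-square behaviour of such recursions can differ was stressed in [7]. The estimators of [3], [12] are tuned so that no such transient arises. We know of no published determination of the typical growth for (1.1).

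The error is a sum, over chains of sample points, of products of Dirichlet kernels. Taking absolute values gives the Lebesgue coefficient $4/\pi^2$ in place of $\kappa$. The true constant is smaller because very improbable chains do not occur, and chains that are outweighed by a shortcut cancel. Section 2 counts the remaining chains, and Sections 3 and 4 show that this count is the growth rate. We use two familiar devices: fractional moments, as in [1], and conditioning on a distinguished chain, as in [6]. For $h\ge a$ the volumes in Section 2 reduce to classical interpretations of the Euler numbers [9].

Integrals and $L^p$ norms on the circle refer to the normalized measure, $|A|$ is the measure of a set, and $|u|$ is the distance of $u$ from $0$. Vectors in $\mathbb R^N$ are identified with trigonometric polynomials $g$ of degree at most $m$, so that $\|g\|=\|g\|_2$ and $\|g\|_\infty\le N\|g\|_1$. We write
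$$D(u)=\frac{\sin(Nu/2)}{\sin(u/2)},\qquad\Lambda=\|D\|_1,\qquad\gamma=\frac4{\pi^2},\qquad\ell=\ln N,\qquad R=e^{\sqrt\ell}.$$
Then $|D(u)|\le\min(N,\pi/|u|)$ and $\Lambda=\gamma\ell+O(1)$. Let $Q_kg=g-k^{-1}g(x_k)D(\cdot-x_k)$, and let $\Pi_J$ be the product of the $Q_k$, $k\in J$, applied in increasing order. By (1.1),
$$\Delta_n=\Pi_{[1,n]}\Delta_0+\sum_{k=1}^n\frac{\xi_k}k\,\Pi_{(k,n]}D(\cdot-x_k),\qquad\xi_k=y_k-\langle c^N,e^N(x_k)\rangle.\tag{1.2}$$
The letters $C,c$ denote positive constants, and $N$ is assumed large.

## 2. Volumes of sets of reduced sequences

Call a real sequence $\alpha_0,\ldots,\alpha_r$ *reduced* if it has no *forbidden pair*, that is, no $i$ and $j\ge i+2$ with $\alpha_i<\alpha_l<\alpha_j$ for all $i<l<j$. The stretch between a forbidden pair begins and ends with a rise. Hence a reduced sequence stays reduced when falling steps are adjoined at its ends.

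Put $\beta_l=\alpha_l-\alpha_{l-1}$ and, for $j\ge i+2$, define the *excess*
$$\operatorname{ex}(i,j)=\sum_{i<l\le j}\beta_l-\max_{i<l\le j}\beta_l.$$
A forbidden pair has positive excess, so a sequence with negative excesses is reduced. Conversely, if the entries of a reduced sequence differ pairwise by at least $\delta>0$, then
$$\operatorname{ex}(i,j)\le-\delta\qquad(j\ge i+2).\tag{2.1}$$
This is immediate if $\alpha_j<\alpha_i$. Otherwise some intermediate entry lies outside $[\alpha_i,\alpha_j]$, so the largest difference $\alpha_{j'}-\alpha_{i'}$, $i\le i'<j'\le j$, is at least $\alpha_j-\alpha_i+\delta$. It is attained with $j'=i'+1$, since the pair would otherwise be forbidden.

A *cascade* with parameters $a,h>0$ is a reduced sequence with $a\ge\alpha_0\ge\alpha_l\ge\alpha_r=0$ and $\beta_l\ge-h$ for all $l$. Let $V_r(a,h)$ be the $r$-dimensional volume of the set of cascades.

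**Lemma 2.1.** *If $\varphi$ is the indicator of $[0,\min(a,h)]$, then*
$$V_r(a,h)=\langle\varphi,\mathcal H_{a,h}^{r-1}\varphi\rangle.$$
*Moreover, $V_r(a,h)\le C\lambda(a,h)^r$ for all $r$, and $V_r(a,h)\ge c\lambda(a,h)^r$ for odd $r$.*

**Proof.** Null sets will be ignored. Given $h_0,\ldots,h_r>0$, consider the zigzag sequence which falls by $h_0$, rises by $t_1$, falls by $h_1$, and so on, ending with a fall by $h_r$. Let $\Phi_L(h_0,\ldots,h_r)$ be the volume of those $(t_1,\ldots,t_r)\in\mathbb R_+^r$ for which the zigzag is reduced, starts at its maximum, ends at its minimum and has total fall at most $L$. Let $\Psi_L(h_0,\ldots,h_r)$ be the volume of those $(z_1,\ldots,z_r)\in\mathbb R_+^r$ for which, with $z_0=z_{r+1}=0$,
$$|z_{i+1}-z_i|\le h_i,\qquad z_i+z_{i+1}+h_i\le L\qquad(0\le i\le r).\tag{2.2}$$
For $r=0$ both functions equal $\mathbf 1\{h_0\le L\}$. We show that both satisfy
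$$F_L(h_0,\ldots,h_r)=\sum_{j=1}^r\int_0^{\min h_i}F_{L-t}(h_0-t,\ldots,h_{j-1}+h_j-2t,\ldots,h_r-t)\,dt.\tag{2.3}$$

For $\Phi$, let $t=t_j$ be the smallest rise. No fall is smaller than $t$: an inner one would create a forbidden pair, and an outer one would violate the condition on the maximum or minimum. A forbidden pair consists of a valley lower than the intermediate valleys and a peak higher than the intermediate peaks. So lowering all peaks and raising all valleys by $t/2$ preserves the conditions, with $L-t$ in place of $L$. The $j$th rise now has length zero. Its peak is below the preceding peak and its valley is above the following valley, so deleting it does not affect the conditions. These operations are reversible, which gives (2.3).

For $\Psi$, put
$$t=\min_i(h_i-|z_{i+1}-z_i|)=\min_{1\le j\le r}\big[\min(z_{j-1}+h_{j-1},\,z_{j+1}+h_j)-z_j\big],$$
and let $j$ attain the last minimum. With $h_i'=h_i-t$, conditions (2.2) hold for $h_i'$ and $L-t$, and
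$$z_j=\min(z_{j-1}+h'_{j-1},\,z_{j+1}+h'_j).$$
For this $z_j$, the conditions containing it are equivalent to
$$|z_{j+1}-z_{j-1}|\le h'_{j-1}+h'_j,\qquad z_{j-1}+z_{j+1}+h'_{j-1}+h'_j\le L-t.$$
Replacing the variable $z_j$ by $t$ gives (2.3). Thus $\Phi=\Psi$.

Now take $h_i=h$ and $L=a+h$. The zigzag with valleys $\alpha_i$ and peaks $\alpha_i+h$ is reduced exactly when $(\alpha_i)$ is. Hence $\Phi=V_r(a,h)$, while $\Psi=\langle\varphi,\mathcal H_{a,h}^{r-1}\varphi\rangle$.

The upper bound follows at once. The operator is compact and symmetric with a nonnegative kernel, so $\lambda(a,h)$ has an eigenfunction $\psi\ge0$. If $\psi$ is positive near $z$, the eigenvalue equation makes it positive just to the right of $\max(z-h,0)$. Iterating, we get $\langle\varphi,\psi\rangle>0$, and the spectral theorem gives the lower bound. ∎

**Lemma 2.2.** *Let $0<\tau<1$ and $\lambda'>\lambda(\tau)$. There are $\theta>0$ and $C$ such that*
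$$I_r:=\int e^{\theta(\beta_1+\dots+\beta_r)}\,d\beta\le C\lambda'^{\,r}\qquad(r\ge2),$$
*the integral being taken over those $\beta\in[\tau-1,\tau]^r$ whose excesses are all negative.*

**Proof.** Fix $\varepsilon>0$ with $\lambda_1:=\lambda(\tau+3\varepsilon,1-\tau)<\lambda'$. Consider a reduced sequence of $b$ entries in $[\varepsilon,\tau+2\varepsilon]$ with falls at most $1-\tau$. Adjoining a fixed number of nearly equal falling steps at each end extends it to a cascade with parameters $\tau+3\varepsilon$, $1-\tau$. The volume of the possible extensions is bounded below, independently of $b$. By Lemma 2.1, such sequences have volume at most $C\lambda_1^b$.

In the domain of integration put $\alpha_0=0$ and $\underline\alpha_j=\min_{i\le j}\alpha_i$. Negative excesses imply $\alpha_j\le\underline\alpha_j+\tau$, so the integrand is at most $e^{\theta\tau}e^{\theta\underline\alpha_r}$. Split the steps into groups of $b$. If $\underline\alpha$ decreases by at most $\varepsilon$ during a group, its entries lie in an interval of length $\tau+\varepsilon$ determined by the earlier groups. Otherwise the group supplies a factor at most $e^{-\theta\varepsilon}$, and its volume is at most $1$. Hence
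$$I_r\le e^{\theta\tau}(C\lambda_1^b+e^{-\theta\varepsilon})^{\lfloor r/b\rfloor}.$$
It remains to choose first $b$ and then $\theta$ large. ∎

We can now justify the statements about $\kappa$. For $\tau\le1/2$ the kernel is $\mathbf 1\{z+z'\le\tau\}$. It has the positive eigenfunction $\cos(\pi z/2\tau)$ on $(0,\tau)$, so $\lambda(\tau)=2\tau/\pi$.

For $h=1-\tau\le1/2$, the row integrals and the Hilbert–Schmidt norm $(h-3h^2/2)^{1/2}$ give $\lambda(\tau)\le\min(2h,6^{-1/2})$. If functions on $(0,1/2)$ are extended to $(0,1)$ oddly about $1/2$, the kernel becomes $\mathbf 1\{|z-z'|\le h\}$. The test function $\sin2\pi z$ then gives
$$\lambda(\tau)\ge2\int_0^h\Big((1-u)\cos2\pi u+\frac{\sin2\pi u}{2\pi}\Big)du.$$
Integrating both bounds, we obtain
$$\frac1{12}<\frac4{\pi^2}\Big(\frac1{4\pi}+\frac5{4\pi^2}\Big)\le\kappa\le\frac4{\pi^2}\Big(\frac1{4\pi}+\frac1{2\sqrt6}-\frac1{24}\Big)<\frac1{10}.$$

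## 3. Cancellation and the upper bound

Multiplying out the product gives
$$\Pi_JD(u)=\sum_{r\ge1}\ \sum_{\substack{k_1<\dots<k_{r-1}\\ k_j\in J}}\frac{(-1)^{r-1}}{k_1\cdots k_{r-1}}\prod_{j=1}^rD(v_j-v_{j-1}),\tag{3.1}$$
where $v_0=0$, $v_j=x_{k_j}$ and $v_r=u$. Put $w=\Lambda\sum_{k\in J}1/k$. Taking absolute values in the analogous expansion of $\Pi_Jg$, we get
$$E\max_k\|\Pi_{J\cap[1,k]}g-g\|_1\le(e^w-1)\|g\|_1.\tag{3.2}$$
In (3.1), one of the $r$ links $v_j-v_{j-1}$ has length at least $|u|/r$. Bounding that factor and integrating the others shows that the terms with $r$ links have total expected modulus at most $\pi r^2w^{r-1}/((r-1)!\,|u|)$. Therefore
$$E|\Pi_JD(u)-D(u)|\le\pi(e^{4w}-1)/|u|.\tag{3.3}$$

Let $A_s=\{\pi e^{-s-1}<|u|\le\pi e^{-s}\}$ for integers $0\le s<\lfloor\ell\rfloor$, let $A_{\lfloor\ell\rfloor}$ be the remaining arc, and put $D_s=D\mathbf 1_{A_s}$. Since $|\sin|$ has mean $2/\pi$,
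$$|A_s|\le e^{-s},\qquad|D_s|\le e^{s+1},\qquad\|D_s\|_1=\gamma+O(e^{-s}+e^s/N).\tag{3.4}$$
Furthermore,
$$\|D_s*D_{s'}\|_1\le C(e^{s-s'}+e^{s'}/N)\qquad(s<s'<\lfloor\ell\rfloor).\tag{3.5}$$
To see this, work on the real line, since periodization does not increase the $L^1$ norm. We have $D_s(x)=\sin(Nx/2)\phi_s(x)$, where $\phi_s$ has total variation $O(e^s)$. Replacing $\phi_s(x-u)$ by $\phi_s(x)$ in the convolution costs $O(e^{s-s'})$ in $L^1$. As $D_{s'}$ is even, what remains is $\frac12D_s(x)\int\sin(Nu)\phi_{s'}(u)\,du$, and this integral is $O(e^{s'}/N)$.

In the next two lemmas $T$ is fixed, $K\le N$ is a positive integer, and $J$ is an interval of integers in $(K,K(1+T/\ell)]$. For a *type* $\mathbf s=(s_1,\ldots,s_r)$, $r\ge2$, let $Z_{\mathbf s}$ be the part of (3.1) in which the $j$th link lies in $A_{s_j}$ for every $j$. We associate with it the increments
$$\beta_j=\ln K-s_j.$$
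A type is *generic* if all $s_j\le\ell-\sqrt\ell$, the $s_j$ differ pairwise by at least $\sqrt\ell$, and all excesses have modulus at least $\sqrt\ell$. A generic type is *good* if all its excesses are negative, and *bad* otherwise.

**Lemma 3.1.** *With constants depending only on $r$ and $T$:*

(i) *if $\mathbf s$ is bad, then $E\|Z_{\mathbf s}\|_1\le CR^{-1/2}$;*

(ii) *if $\mathbf s$ is good, then $P(Z_{\mathbf s}(u)\ne0)\le1/R$ for every $u$;*

(iii) *for every $s$, the sum of $E\int_{A_s}|Z_{\mathbf s}|$ over the nongeneric types of length $r$ is at most $C\ell^{-1/2}$.*

**Proof.** (i) Take a shortest stretch $(i,j]$ with positive excess. Fix all indices except $k_{i+1},\ldots,k_{j-1}$. Sum over the latter the factors belonging to the stretch, with $v_i=0$ and $v_j=u$, and call the result $Y(u)$. By independence, rotation invariance and (3.4), it suffices to prove $E\|Y\|_1\le CR^{-1/2}$. By (3.5), $\|EY\|_1\le C/R$.

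At a given $u$ the terms of $Y$ have means of the same sign, and terms with disjoint indices are independent. So $\operatorname{Var}Y(u)$ is at most the sum of the expected moduli of products of two terms sharing $\nu\ge1$ indices. Summation over the indices gives a factor at most $K^{-\nu}$.

The shared points cut each of the two terms into $\nu+1$ segments. Integrating out the unshared points replaces each segment by a convolution of functions $|D_{s_l}|$. Its squared $L^2$ norm is at most
$$CKe^{-\max\beta_l}\le CKe^{-\sum\beta_l},$$
where $l$ runs over the segment and we used the minimality of the stretch. The Cauchy–Schwarz inequality in the shared points and $u$ now gives
$$\int\operatorname{Var}Y(u)\,du\le CK\exp\Big(-\sum_{i<l\le j}\beta_l\Big).$$
The function $Y$ vanishes outside a fixed arc of measure $CK^{-1}\exp(\max_{i<l\le j}\beta_l)$. Hence $E\|Y-EY\|_1\le Ce^{-\operatorname{ex}(i,j)/2}\le CR^{-1/2}$.

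(ii) There are at most $K^{r-1}$ terms. Omitting the condition on the longest link, we see that the expected number of nonzero terms is at most $e^{\operatorname{ex}(0,r)}\le1/R$.

(iii) Let $s_*=\min s_j$. Then $E|Z_{\mathbf s}(u)|\le C\ell^{1-r}e^{s_*}$, and $Z_{\mathbf s}(u)=0$ for $|u|>r\pi e^{-s_*}$. So $E\int_{A_s}|Z_{\mathbf s}|\le C\ell^{1-r}e^{-|s-s_*|}$. No excess depends on the value of the largest increment. Thus, for given $s_*$, each way of being nongeneric confines one of the other coordinates to $O(\sqrt\ell)$ values. There are $O(\ell^{r-3/2})$ such types, and we sum over $s_*$. ∎

**Lemma 3.2.** *For every $\delta>0$, uniformly in $K$, $J$ and $s<\lfloor\ell\rfloor$,*
$$\int_{A_s}|D(u)|\,P\big(|\Pi_JD(u)-D(u)|>\delta|D(u)|\big)\,du\to0.$$

**Proof.** By the estimate preceding (3.3), the terms with $r>r_0$ have arbitrarily small expected $L^1(A_s)$ norm when $r_0$ is large. For $2\le r\le r_0$, the good types all vanish at $u$ with probability $1-o(1)$, and the other types have expected $L^1(A_s)$ norm $o(1)$. Markov's inequality completes the proof. ∎

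**Lemma 3.3.** *If $\ln n/\ell\to\tau\in(0,1]$ and $\varepsilon>0$, then for large $N$*
$$P\big(\|\Delta_n\|>e^{(\kappa(\tau)+\varepsilon)\ell^2}\big)\le e^{-\varepsilon\ell^2/4}.$$

**Proof.** Let $\tau_0\in(0,1)$ and $\lambda(\tau_0)<\lambda'<\lambda''$. Take $\theta$ from Lemma 2.2 and put $p=1-\theta/\ell$. Let $T$, $K$, $J$ be as above, with $\ln K/\ell\to\tau_0$. We have
$$\sum_{k\in J}k^{-p}\le K^{\theta/\ell}T/\ell,\qquad\|D_s\|_p^p\le e^{-\theta s/\ell}\|D_s\|_1^p.$$
Subadditivity of $|\cdot|^p$, (3.4) and convergence of Riemann sums give, for fixed $r$,
$$\sum_{\mathbf s\text{ good}}E\|Z_{\mathbf s}\|_p^p\le\gamma\ell\,\frac{(\gamma T)^{r-1}}{(r-1)!}\,(I_r+o(1)).$$
We use this for $2\le r\le r_0$. If $r_0=r_0(T)$ is large, Lemma 3.1 shows that the rest of (3.1) has expected $L^1$ norm at most $3\ell$. The same bound then holds for the expected $p$th power of its $L^p$ norm. So $E\|\Pi_JD\|_p^p\le C\ell e^{\gamma\lambda'T}$ for large $N$, with $C$ independent of $T$. The identity
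$$\Pi_Jg=g-\sum_{k\in J}k^{-1}g(x_k)\,\Pi_{J\cap(k,\infty)}D(\cdot-x_k)$$
now yields, for a sufficiently large fixed $T$,
$$E\|\Pi_Jg\|_p^p\le(1+CTe^{\gamma\lambda'T})\|g\|_p^p\le e^{\gamma\lambda''T}\|g\|_p^p.\tag{3.6}$$

Since the sequence $K$ was arbitrary, (3.6) holds for large $N$ whenever $\ln K/\ell$ is in some neighbourhood of $\tau_0$. For $[\tau',\tau'']$ in that neighbourhood, $(N^{\tau'},N^{\tau''}]$ splits into $(1+o(1))(\tau''-\tau')\ell^2/T$ intervals of the kind considered. Also $\|g\|_p^p\le\|g\|_1^p\le e^\theta\|g\|_p^p$, because $\|g\|_\infty\le N\|g\|_1$. Iterating (3.6) and using Jensen's inequality, we get for every interval $J\subset(N^{\tau'},N^{\tau''}]$
$$E\|\Pi_Jg\|_1^{1/2}\le\exp\Big(\tfrac12\big(\gamma\lambda''(\tau''-\tau')+o(1)\big)\ell^2\Big)\|g\|_1^{1/2}.$$

Partition $[\delta,\tau-\delta]$ into finitely many such short intervals, use (3.2) for the remaining indices, and let $\delta$ and $\lambda''-\lambda(\tau_0)$ be small. It follows that, uniformly in intervals $J\subset[1,n]$,
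$$E\|\Pi_Jg\|_1^{1/2}\le e^{(\kappa(\tau)+o(1))\ell^2/2}\|g\|_1^{1/2}.$$
By (1.2), $E\|\Delta_n\|^{1/2}\le e^{(\kappa(\tau)+o(1))\ell^2/2}$, and Markov's inequality applies. ∎

## 4. The lower bound

Fix $0<\varepsilon_0<1/2$ and let $N^{\varepsilon_0}\le K\le N^{1-\varepsilon_0}$. Starting from a given polynomial $g_K=g$, put
$$g_k=Q_kg_{k-1}=g_{k-1}+\zeta_kD(\cdot-x_k),\qquad\zeta_k=-g_{k-1}(x_k)/k.$$
We measure size by the quantile $\mu(g)=\max\{t:|\{|g|\ge t\}|\ge1/3\}$. Since $|D|\ge1/2$ on a set of measure $2/3$,
$$|\zeta_k|\le4\max(\mu(g_{k-1}),\mu(g_k)).\tag{4.1}$$
It is therefore enough to produce large coefficients $\zeta_k$.

Given $K<k_0<\dots<k_r$, put $u_j=x_{k_j}-x_{k_{j-1}}$, and let $\Pi^\circ$ denote products from which the factors $Q_{k_j}$ are omitted. Linearity gives
$$-k_j\zeta_{k_j}=S_j+\sum_{i<j}G_{ij}\zeta_{k_i},\tag{4.2}$$
where
$$S_j=(\Pi^\circ_{(K,k_j)}g)(x_{k_j}),\qquad G_{ij}=\big(\Pi^\circ_{(k_i,k_j)}D(\cdot-x_{k_i})\big)(x_{k_j}).$$

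In the next two proofs, a tuple is a *chain* if its *root* $x_{k_0}$ lies in a prescribed set $\Omega$ and $(u_1,\ldots,u_r)$ lies in another prescribed set. Given that a tuple is a chain, the other sample points remain independent and uniform, and every $x_{k_j}$ has density at most $1/|\Omega|$. With $w_j=\Lambda(k_j-K)/K$, inequality (3.2) gives, conditionally,
$$E|S_j-g(x_{k_j})|\le(e^{w_j}-1)\|g\|_1/|\Omega|,\qquad E|S_j|\le e^{w_j}\|g\|_1/|\Omega|.\tag{4.3}$$
Given the positions of the chain, (3.3) applies to $G_{ij}$.

We shall use the sets $U(d)=\{u\in[d,2d]:|\sin(Nu/2)|\ge1/2\}$. If $d\to0$ and $Nd\to\infty$, then $|U(d)|\asymp d$ and $1/(2d)\le|D|\le\pi/d$ on $U(d)$.

**Lemma 4.1.** *There is $B_0=B_0(\varepsilon_0)$ with the following property. Suppose that $|g|\ge t>0$ on $\Omega$, that $\|g\|_1\le\ell^8t|\Omega|$, and that $K|\Omega|\ge\ell^{B_0}$. Then with probability $1-O(\ell^{-5})$ we have $|\zeta_k|\ge\ell^{-B_0}t|\Omega|$ for some $K<k\le K(1+1/\ell)$.*

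**Proof.** Put $r=\lceil1/\varepsilon_0\rceil$, $B_0=28r+20$ and $M=\lfloor K\ell^{-14}\rfloor$. Define $d$ by $M|\Omega|(Md)^r=\ell^5$, and let $\varrho=1/(Kd)$. Then
$$\varrho^r\sim K|\Omega|\ell^{-14r-19},\qquad\ell^{14}\le\varrho\le K^{1/r}=o(N/K).$$
In particular $d\to0$ and $Nd\to\infty$. A chain is a tuple with $k_j\in(K+jM,K+(j+1)M]$, with root in $\Omega$, and with all $u_j\in U(d)$.

The number $X$ of chains has mean of order $\ell^5$. Another chain sharing an index with a given one has a new point, and all its points lie within $O(d)$ of the given chain. The expected number of such chains is $O(Md)=o(1)$. Thus $\operatorname{Var}X\le2EX$, and $X\ge EX/2$ with probability $1-O(\ell^{-5})$.

Here $w_j=O(\ell^{-13})$. By (4.3) and (3.3), a given chain satisfies
$$|S_0|\ge t/2,\qquad|S_j|\le\ell^{13}t,\qquad|G_{j-1,j}|\ge1/(4d),\qquad|G_{ij}|\le4/d$$
for all $i<j$, with conditional probability $1-O(\ell^{-5})$. Apply Markov's inequality to the number of chains which fail. With probability $1-O(\ell^{-5})$, some chain satisfies all these bounds. For it, $|\zeta_{k_0}|\ge t/(4K)$, and induction in (4.2) gives $|\zeta_{k_j}|\ge(\varrho/5)|\zeta_{k_{j-1}}|$. Hence $|\zeta_{k_r}|\ge\ell^{-B_0}t|\Omega|$. ∎

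For the rest of this section let $T=(\ln\ell)^2$, fix $0<\varepsilon<1$, and put
$$W(K)=\exp\big((1-\varepsilon)\gamma\lambda(\ln K/\ell)\,T\big).$$

**Lemma 4.2.** *Fix $B>0$. For large $N$, uniformly in $K$ and in $g$ with $\mu(g)=1$ and $\|g\|_1\le\ell^B$, with probability at least $1-\ell^{-4}$ we have $|\zeta_k|\ge4W(K)$ for some $K<k\le K(1+T/\ell)$.*

**Proof.** By compactness we may assume $\ln K/\ell\to\tau$, and we write $\lambda=\lambda(\tau)$. Fix a small $\delta>0$ and an integer $r_0$ with $r_0^{r_0}/r_0!\ge e^{(1-\delta)r_0}$. Put
$$q=\lfloor\gamma\lambda T/r_0\rfloor-1,\qquad r=qr_0,\qquad W_1=e^{(1-3\delta)r}.$$
Note that $\ell^{O(1)}=e^{o(r)}$ and $\ell^{O(r^2)}=R^{o(1)}$.

*Step 1: the scales.* A *plan* is a cascade $\alpha_0=\ln K,\alpha_1,\ldots,\alpha_r=0$ such that:

- its entries differ pairwise by at least $\sqrt\ell$;
- its falls are at most $\ln(N/K)-\sqrt\ell$;
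- $s_j=\ln K-\beta_j$ is an integer for $j<r$.

In a plan, $2\sqrt\ell\le s_j\le\ell-\sqrt\ell$ for all $j\le r$, and all excesses are at most $-\sqrt\ell$ by (2.1). There are at most $\ell^r$ plans. We claim that there are at least $(\lambda\ell)^re^{-o(r)}$.

Fix positive $a<\tau$ and $h<1-\tau$, and a bounded integer $b>1/h$ with $r-b$ odd. Take a cascade with $r-b$ steps and parameters $a\ell$, $h\ell$. Add to each entry $2\sqrt\ell$ times the number of entries below it. Apart from a null set, this map is injective and preserves order and volume. Next prefix $b$ equal falling steps starting from $\ln K$, and round the first $r-1$ increments to $\ln K-\mathbb Z$, keeping the end values fixed. Rounding moves each entry by at most $r$, so we obtain a plan. Each plan arises from a set of cascades of volume at most $b$. By Lemma 2.1 there are at least $c(\lambda(a,h)\ell)^{r-b}$ plans. Letting $a\to\tau$ and $h\to1-\tau$ proves the claim.

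*Step 2: the first moment.* Put $M=\lfloor K\ell^{-B-6}\rfloor$ and $M_0=\lfloor Kr_0/(\gamma\lambda\ell)\rfloor$. Consider tuples with $k_0\in(K,K+M]$ and with $r_0$ indices in each of the next $q$ intervals of length $M_0$. All these indices are at most $K(1+T/\ell)$. Such a tuple is a chain if its root lies in $\Omega=\{|g|\ge1\}$ and, for some plan,
$$u_j\in A_{s_j},\quad|\sin(Nu_j/2)|\ge1/\ell\quad(j<r),$$
$$u_r\in U(d),\qquad d=\frac1{W_1K^{r+1}}\prod_{j<r}|D(u_j)|.$$
For every $j\le r$ we then have, up to factors $\ell^{O(r)}$,
$$|u_j|\approx e^{\beta_j}/K,\qquad|D(u_j)|\approx Ke^{-\beta_j}\ge R^2.\tag{4.4}$$
In particular $d\to0$ and $Nd\to\infty$. Since $\sum\beta_j=-\ln K$, the first relation alone shows that the number $X$ of chains satisfies $EX\le R^{o(1)}$.

Let $G_j^*$ be obtained from $G_{j-1,j}$ by omitting all sample points farther than $1/R$ from $x_{k_{j-1}}$. An omitted term with $i$ links has a link longer than $1/(iR)$. The argument for (3.3) therefore gives, conditionally on the positions of the chain,
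$$E|G_{j-1,j}-G_j^*|\le CR.\tag{4.5}$$
Call a chain *clean* if $|G_j^*-D(u_j)|\le\delta|D(u_j)|$ for all $j$, and let $X'$ be the number of clean chains.

Given the positions, these $r$ conditions concern disjoint time intervals and so are independent. For a fixed tuple, the probability of the $j$th depends only on $u_j$. Lemma 3.2 applies to it because $k_j-k_{j-1}=O(K/\ell)$. Together with (3.4)–(3.5) and (4.4)–(4.5), it shows that integration over $u_r$ gives at least $cd$, and that each further integration gives a factor $\gamma-o(1)$. Hence
$$EX'\ge\frac{cM}{W_1K^{r+1}}\binom{M_0}{r_0}^q(\gamma\lambda\ell)^re^{-o(r)}\ge\frac{e^{(1-\delta)r-o(r)}}{W_1}\ge e^{\delta r}.$$

*Step 3: the second moment.* Given a chain, consider a different chain sharing an index with it. There are $R^{o(1)}$ choices for the plan of the second chain and the pattern of common indices. The second chain has at least one maximal run of new indices. By (4.4), the expected number of ways to fill such a run is at most $R^{o(1)}$ times:

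- $e^{\operatorname{ex}(i,j)}$, if it lies between the common positions $i$ and $j$ (omit the condition on the longest link);
- $e^{\alpha_j-\alpha_0}$, if it precedes the first common position $j$;
- $e^{\alpha_r-\alpha_i}$, if it follows the last common position $i$.

Each of these numbers is at most $1/R$. So such pairs contribute at most $R^{-1+o(1)}$ to $EX'^2$.

Now condition on two disjoint tuples being chains. Except with probability $O(1/R)$, the arcs $I,I'$ of radius $2/R$ about their roots are disjoint. Fix such positions. Cleanness of the first chain depends only on the sample points in $I$, and that of the second only on those in $I'$. Conditioning on the other chain changes each of the two probabilities by $O(r/R)$.

Let $x$ be uniform, and let $F,F'$ be constant outside $I,I'$ respectively. Subtracting these constants makes $FF'=0$, and the Cauchy–Schwarz inequality shows that $F(x)$ and $F'(x)$ have correlation $O(1/R)$. For independent pairs of random variables, the maximal correlation of the two resulting sequences is the largest maximal correlation of a single pair [10]. Thus the two cleanness events have covariance $O(1/R)$. Altogether
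$$\operatorname{Var}X'\le EX'+R^{-1+o(1)},$$
and $X'\ge EX'/2$ with probability $1-O(e^{-\delta r})$.

*Step 4: the other terms of (4.2).* By (4.3), a clean chain has $|S_0|<1/2$ with conditional probability $O(\ell^{-5})$. Here we use that the probability of cleanness depends neither on the root nor on earlier points. By Step 3 and Markov's inequality, with probability $1-O(\ell^{-5})$ there is a clean chain with $|\zeta_{k_0}|\ge1/(4K)$.

Moreover, except with probability $R^{-1/4+o(1)}$, every chain satisfies, for all $i<j$,
$$|S_j|\le R^{1/4},\qquad|G_{j-1,j}-G_j^*|\le R^{3/2},\qquad|G_{ij}|\le\frac{R^{1/4}}{|x_{k_j}-x_{k_i}|},$$
$$|x_{k_j}-x_{k_i}|\ge R^{-1/4}K^{-1}\exp\Big(\max_{i<l\le j}\beta_l\Big).$$
The first three bounds follow from (4.3), (4.5), (3.3) and $EX\le R^{o(1)}$. Failure of the fourth confines the link with the largest $\beta_l$, given the others, to an arc of measure at most $R^{-1/4}e^{\beta_l}/K$. This gains a factor $R^{-1/4}$ in the estimate of $EX$.

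For the clean chain just found we prove by induction that
$$1-2\delta\le\frac{K|\zeta_{k_j}|}{|D(u_j)\zeta_{k_{j-1}}|}\le1+2\delta.\tag{4.6}$$
If this holds for the indices below $j$, then (4.4) gives
$$|D(u_j)\zeta_{k_{j-1}}|\ge R^{-o(1)}e^{\alpha_0-\alpha_j}\ge R^{1-o(1)},$$
and, for $i\le j-2$,
$$\frac{|G_{ij}\zeta_{k_i}|}{|D(u_j)\zeta_{k_{j-1}}|}\le R^{1/2+o(1)}e^{\operatorname{ex}(i,j)}\le R^{-1/2+o(1)}.$$
So on the right of (4.2) everything except the term $i=j-1$ is negligible. Cleanness and $k_j/K\to1$ now give (4.6).

Multiplying these inequalities and using $|D(u_r)|\ge1/(2d)$, we obtain $|\zeta_{k_r}|\ge(1-2\delta)^rW_1/8$. As $r=\gamma\lambda T+O(1)$, this exceeds $4W(K)$ if $\delta$ is small enough. ∎

To iterate Lemma 4.2 we must restore its assumption on $\|g\|_1$, which is the purpose of Lemma 4.1. We also use the identity
$$\|Q_kg\|^2=\|g\|^2+\frac{N-2k}{k^2}\,g(x_k)^2,\tag{4.7}$$
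by which the norm does not decrease for $k\le N/2$.

**Lemma 4.3.** *Let $\varepsilon_0<\tau\le1-\varepsilon_0$. Uniformly in $x$ and $N^{\varepsilon_0}\le k\le2N^{\varepsilon_0}$, with probability $1-O(\ell^{-2})$,*
$$\ln\|\Pi_{(k,N^\tau]}D(\cdot-x)\|\ge\big((1-\varepsilon)(\kappa(\tau)-\kappa(\varepsilon_0))-o(1)\big)\ell^2.$$

**Proof.** Put $B_1=B_0+3$ and $B=B_1+11$. Call $g\ne0$ *regular* if $\|g\|_1\le\ell^B\mu(g)$. The initial function is regular and has $\mu\ge1/2$.

Suppose that $g_K$ is regular, normalized by $\mu(g_K)=1$, and that $K'=K(1+T/\ell)\le N^\tau$. Write $W=W(K)$, and let $k^*$ be the first time after $K$ at which $\mu(g_k)\ge W$. By Lemma 4.2 and (4.1), $k^*\le K'$ with probability at least $1-\ell^{-4}$. We show that, apart from a further probability $O(\ell^{-5})$, the function $g_{k^*}$ is then regular.

Let $k^\circ$ be the first time $k\ge K$ at which
$$\int\min(|g_k|,8KW)\ge\ell^{B_1}W.$$
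For $K<k<k^*$, (4.1) gives $|\zeta_k|\le K^{-1}\min(|g_{k-1}(x_k)|,8KW)$. The sum of the right sides over $K<k\le\min(k^\circ,K')$ has mean at most $\ell^{B_1}W$. Since $\Lambda\le\ell/2$ and $W\ge\ell^B$, with probability at least $1-\ell^{-5}$ we have
$$\|g_k\|_1\le\ell^{B_1+6}W\qquad\text{for }K\le k\le\min(k^\circ,K',k^*-1).\tag{4.8}$$

If $k^*\le k^\circ$, regularity follows from (4.8) and $|\zeta_{k^*}|\le4\mu(g_{k^*})$.

If $k^\circ<k^*$, put $\Omega_t=\{|g_{k^\circ}|\ge t\}$. From
$$\ell^{B_1}W\le W+\int_W^{8KW}|\Omega_t|\,dt$$
we find $t\le8KW$ with $t|\Omega_t|\ge\ell^{B_1-2}W$. By (4.8), Lemma 4.1 applies at the stopping time $k^\circ$. With conditional probability $1-O(\ell^{-5})$ it produces a coefficient of modulus at least $\ell W$, so that $k^*\le k^\circ(1+1/\ell)$. By (3.2), the $L^1$ norm grows by a factor at most $\ell^5$ during this time, again with probability $1-O(\ell^{-5})$. Thus $\|g_{k^*}\|_1\le\ell^BW$, as required.

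Restart at $k^*$, and continue until $K'>N^\tau$ or until $\lceil\ell^2\rceil$ rounds have been made. All rounds succeed with probability $1-O(\ell^{-2})$. In the second case $\ln\mu$ has increased by at least $cT\ell^2$, which is more than needed. In the first case let $N^{\tau_i}$ be the successive starting times. Then $\tau_{i+1}-\tau_i\le T/\ell^2$, so $\ln\mu$ has increased by at least
$$(1-\varepsilon)\gamma\ell^2\sum_i\lambda(\tau_i)(\tau_{i+1}-\tau_i).$$
The sum is a Riemann sum for $\int_{\varepsilon_0}^\tau\lambda$. The assertion follows from $\|g\|\ge\mu(g)/\sqrt3$ and (4.7). ∎

## 5. Consistency and divergence of the estimator

We first bound the later contraction. For $g\ne0$ the variable $z=g(x_k)^2/(N\|g\|^2)$ lies in $[0,1]$ and has mean $1/N$. By (4.7),
$$\varrho_k:=\|Q_kg\|^2/\|g\|^2=1-z+z(1-N/k)^2.$$
For $k\le N/2$ we have $\varrho_k\ge1$. For $N/2<k\le2N$, $k\ne N$, convexity gives $E|\ln\varrho_k|\le-(2/N)\ln|1-N/k|$, and the sum of these bounds is $O(1)$. Also $P(\varrho_N<1/2)\le2/N$. For $k>2N$, convexity gives $E\varrho_k^{-1}\le1+2/k+CN/k^2$, and the product of these bounds up to $n$ is $O(n^2)$. Hence, uniformly in $g$, $K$ and $n$,
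$$P\big(\|\Pi_{(K,n]}g\|\ge\|g\|/(nN)\big)\to1.\tag{5.1}$$

**Proof of Theorems 1.1 and 1.2(b).** Suppose that $\liminf\ln n/\ell\ge\tau$, where $\tau\in(0,1]$. Fix $\varepsilon>0$ and put
$$H=e^{(\kappa(\tau)-\varepsilon)\ell^2}/n,\qquad F_k=k^{-1}\Pi_{(k,n]}D(\cdot-x_k).$$
Apply Lemma 4.3 up to time $N^{\tau-\varepsilon_0}$, with its two parameters small, and then (5.1). We get $P(\|F_k\|\ge H)\to1$ uniformly in $N^{\varepsilon_0}\le k\le2N^{\varepsilon_0}$. By Markov's inequality, the number of $k$ with $\|F_k\|\ge H$ tends to infinity in probability.

Let $\eta_k'$ be independent copies of the errors, and choose $\delta>0$ with $P(|\eta_1-\eta_1'|\ge\delta)>0$. Conditionally on the design, (1.2) gives
$$P(\|\Delta_n\|<\delta H/2)^2\le P\Big(\Big\|\sum_k(\eta_k-\eta_k')F_k\Big\|<\delta H\Big).$$
Kleitman's theorem [5] states that a sum of $M$ vectors of norm at least $1$, taken with independent symmetric signs, lies in a given open ball of radius $1$ with probability at most $2^{-M}\binom M{\lfloor M/2\rfloor}$. Conditioning also on the $|\eta_k-\eta_k'|$, we conclude that
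$$P(\|\Delta_n\|\ge\delta H/2)\to1.$$

Together with Lemma 3.3 this proves Theorem 1.1. With $\tau=1$ and small $\varepsilon$ it proves Theorem 1.2(b) along those $n$ for which $N\le2n$. If $N>2n$, then (4.7) gives $\|F_k\|\ge\sqrt N/k\ge N^{1/4}$ for $k\le n^{1/4}$, and the same argument applies with $H=N^{1/4}$. ∎

**Proof of Theorem 1.2(a).** Let $p_N=\|f\|_2^2-\|c^N\|^2$, and let $\mathcal F_k$ be generated by the first $k$ observations. Since $\|e^N(x)\|^2=N$ and $E\xi_ke^N(x_k)=0$, the sequence $k\Delta_k$ is a martingale, and
$$E(k^2\|\Delta_k\|^2\mid\mathcal F_{k-1})=\big((k-1)^2+N-1\big)\|\Delta_{k-1}\|^2+N(p_N+\sigma^2).\tag{5.2}$$
We have $\prod_{j\ge N}(1+(N-1)/j^2)\le e$. So Doob's inequality gives, for $n\ge N$,
$$E\Big(\max_{n\le k\le2n}\|\Delta_k\|^2\Bigm|\mathcal F_N\Big)\le C\Big(\frac{N^2\|\Delta_N\|^2}{n^2}+\frac Nn\Big).$$
Put $n_N=\lceil e^{(\kappa+2\varepsilon)\ell^2}\rceil$. Summing over $n=2^in_N$, $i\ge0$, and applying Lemma 3.3 to $\Delta_N$, we obtain
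$$P\Big(\sup_{n\ge n_N}\|\hat c(n,N)-c^N\|>1/N\Big)\le e^{-\varepsilon\ell^2/4}+N^2e^{-\varepsilon\ell^2}.$$
The right side is summable in $N$. For small $\varepsilon$, the assumption ensures that $n\ge n_{N(n)}$ for all large $n$. The Borel–Cantelli lemma completes the proof. ∎

## 6. Conclusions

The projection estimator $\hat f_N=\langle\hat c(n,N),e^N\rangle$ satisfies $\|f-\hat f_N\|_2^2=\|\Delta_n\|^2+p_N$. Theorem 1.2 therefore holds for its integrated squared error too. The critical number of coefficients is
$$N=\exp\big((1+o(1))\sqrt{\kappa^{-1}\ln n}\big),\qquad\sqrt{10}<\kappa^{-1/2}<\sqrt{12}.$$
It is the same for every $f\in L^2(0,2\pi)$ and every error distribution admitted in Section 1.

The mean-square criterion used in [8] gives a different and much more elementary answer. Solving (5.2) with the help of
$$\prod_{j\ge1}\Big(1+\frac{N-1}{j^2}\Big)=\frac{\sinh(\pi\sqrt{N-1})}{\pi\sqrt{N-1}},$$
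we find
$$E\|\Delta_n\|^2\asymp\frac{\sqrt N\,e^{\pi\sqrt N}}{n^2}+\frac Nn\qquad(n\ge N\ge3),$$
with constants depending on $f$ and $\sigma$. So in the mean-square sense the condition of [8] can be relaxed only as far as $N\sim(4/\pi^2)\ln^2n$. Between the two thresholds the estimator converges almost surely while its mean-square error tends to infinity.

Our results concern the gains $1/n$ of (1.1) and are exact to first order on the logarithmic scale. They do not decide the boundary case $\kappa\ln^2N/\ln n\to1$.
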